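# Square-Root Regret for Multi-User Small Base Station Association via Lower-Envelope Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Qureshi, Nika and Tekin modeled the assignment of mobile users to $K$ millimeter wave (mmWave) channels as a contextual combinatorial volatile bandit. For their channel model, their regret bound over $T$ rounds is $\tilde O(KT^{3/4+\epsilon})$ outside a degenerate case. We prove that the minimax regret of this problem is $\tilde\Theta(\sqrt{KT}+K)$. The upper bound holds for arbitrary unknown fading laws, any number of users and adaptively chosen arrivals, and it is attained in polynomial time. The expected throughput is not differentiable, but it is a minimum of smooth functions. We show more generally that a minimum of a fixed number of $\beta$-smooth functions admits the regret exponent $(\bar D+\beta)/(\bar D+2\beta)+\epsilon$, where $\bar D$ is the approximate-optimality dimension. The case $\beta=1$ is the earlier exponent. The corresponding statement for maxima is false.**

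***Index Terms*—User association, mmWave, combinatorial bandits, volatile bandits, minimax regret.**

## I. Introduction

A dense mmWave network must repeatedly decide which small base station (SBS) serves which user. Users move and leave, the channel statistics are unknown, and the only feedback may be an acknowledgment bit. Qureshi, Nika and Tekin [1] treated this as a bandit problem in which the context of a link is its frequency and length. They derived a formula for the expected throughput and showed that it is Lipschitz. Their main theorem bounds the regret of their algorithm, MUSIC, by $\tilde O(KT^{(\bar D+1)/(\bar D+2)+\epsilon})$. Outside a degenerate case $\bar D=2$ (Appendix A), so the exponent is $3/4$.

Results for smoother rewards do not improve this bound directly, because the throughput has a crease at the unknown distance where outages begin. We exploit the direction of the crease: the throughput is the *minimum* of two smooth functions. An optimistic learner pays only for overestimates. A minimum overestimates only when all of its branches do, and we show that this can happen only rarely.

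### A. Contributions

- For a minimum of a fixed number of $\beta$-smooth functions, with creases of unknown position and shape, we replace the exponent of [1] by $(\bar D+\beta)/(\bar D+2\beta)+\epsilon$ (Theorem 1). In the worst case, the bound is optimal in both $K$ and $T$ up to logarithms.
- For the channel model of [1], we obtain regret $\tilde O(\sqrt{KT}+K)$ with one matching computation per round (Theorem 2). The bound does not depend on the number of users, the fading laws, the transmit power or the noise level.
- We prove a lower bound $\Omega(\sqrt{KT\log(KT)}+K)$ for that model. We also show that a maximum of two quadratics in dimension $D$ forces the exponent $(D+2)/(D+4)$ (Theorem 3).

### B. Comparison With Related Works

The algorithms in [1]–[4] use smoothness of order at most one. Faster rates are known for smoother Hölder functions [5], [6], linear rewards [7] and Gaussian process models [8]. These results require regularity across the entire domain, which the crease limits.

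Optimistic algorithms for general function classes are usually analyzed through the eluder dimension [9]. Two channels whose outage distances differ by $\varepsilon$ agree at all shorter distances, and differ by order $\varepsilon$ just beyond them. The eluder dimension at scale $\varepsilon$ is therefore $\Omega(1/\varepsilon)$, and this analysis gives nothing below $T^{2/3}$. Other examples in which it overstates the cost of optimism appear in [10].

The strongest applicable result we know is that of Qin and Zhang [11]. It gives regret $\tilde O(\sqrt{KAT\log|\mathcal F|})$ for $A$ base arms and a reward class $\mathcal F$, and it tolerates misspecification. Combined with our Lemma 1, it yields $\tilde O(K\sqrt{NT})$ for $N$ users. We improve the leading term by the factor $\sqrt{KN}$. Class size alone cannot remove the dependence on $N$, since minima and maxima have the same covering numbers but different regret exponents. Our example for maxima is a hidden-peak construction, as used for ReLU rewards in [12].

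**TABLE I. Regret for the channel model of [1], ignoring logarithms**

| Method | Bound | Free of $N$ |
|---|---|---|
| MUSIC [1] | $KT^{3/4+\epsilon}$ | ✓ |
| Eluder analysis [9], $K=1$ | no better than $T^{2/3}$ | ✓ |
| [11] with our Lemma 1 | $K\sqrt{NT}$ | × |
| This work, upper and lower bound | $\sqrt{KT}+K$ | ✓ |

We borrow local polynomial models from [5], filtered loss comparisons from [13], self-normalized bounds from [14], and the grouping argument of Lemma 2 from [9]. The new ingredients are the one-sided counting bounds in Lemmas 3 and 4. Lemma 3 is a sequential counterpart of the slab coresets of Edwards and Varadarajan [15], and uses their idea of sorting points by dyadic distances to subspaces.

## II. Problem Formulation

### A. System Model

There are $K$ SBS channels. In round $t\le T$, a finite set of users is present, and $\mathcal A_t$ is the set of user–channel pairs, called *base associations*. The learner sees a context $x_{t,a}\in\mathcal X$ for each $a\in\mathcal A_t$. The users and their contexts may depend arbitrarily on the past.

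The learner selects a *super association* $S_t$, that is, a matching of maximum cardinality $K_t\le K$. Each $a\in S_t$ returns a bit with mean $\mu(x_{t,a})$. As in [1], the links are independent, given the past and the current contexts and selection.

### B. Rewards and the Regret

Let $\mathrm{opt}_t$ be the largest value of $\sum_{a\in S}\mu(x_{t,a})$ over the super associations $S$ of round $t$. The *gap* of $S$ is $\mathrm{opt}_t-\sum_{a\in S}\mu(x_{t,a})$. With $r_t$ the gap of $S_t$, the regret is $R(T)=\sum_{t\le T}r_t$.

Put $n=KT$. A selected base association is called a *play*. We list the plays by round, in a fixed order within each round. Play $s$ has context $x_s$, reward $g_s$ and noise $\xi_s=g_s-\mu(x_s)$. By Hoeffding's lemma, $\xi_s$ is conditionally $1/2$-sub-Gaussian along this list. The set of plays before round $t$ is $\mathcal D_t$.

### C. Form and Smoothness of the Expected Throughput

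The following is the channel model of [1, Eqs. (4)–(8)], in unnormalized coordinates.

*Assumption 1:* Contexts are $x=(f,d)\in[1,f_{\max}]\times[1,d_{\max}]$, and
$$\mu(x)=\min\{1,\zeta_Oe^{-\delta_Od}\}\,\mu_1(x),$$
$$\mu_1(x)=\pi(d)\,\Phi_L(f^{-2}d^{-\eta_L})+(1-\pi(d))\,\Phi_N(f^{-2}d^{-\eta_N}).$$
Here $\pi(d)=\zeta_Le^{-\delta_Ld}\in[0,1]$. For $i\in\{L,N\}$, $\Phi_i(w)=1-\mathbb E e^{-wY_i}$, where $Y_i\ge0$ is the fading variable multiplied by the constant signal-to-noise factor. The laws of $Y_L,Y_N$ are arbitrary and unknown. The parameters $\zeta_O,\zeta_L,\delta_O,\delta_L,\eta_L,\eta_N\ge0$ are unknown. A known integer $\Lambda\ge4$ bounds these six parameters, $f_{\max}$ and $d_{\max}$.

As in the proof of [1, Lemma 1], the six parameters are constants. Corollary 1 and Remark 1 let them vary.

With $\mu_2=\zeta_Oe^{-\delta_Od}\mu_1$, we have $\mu=\min\{\mu_1,\mu_2\}$. Let $\mathcal B$ be the set of multiples of $1/(\Lambda^2n)$ in $[0,\Lambda]$. Write $j(b,x)=1$ if $d\le b$, and $j(b,x)=2$ otherwise. The next lemma is proved in Appendix B.

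*Lemma 1:* Under Assumption 1, there are known $p=O(\log^2 2n)$ and $1\le B=O(\log 2n)$, and a known map $\phi:\mathcal X\to\mathbb R^p$ with $0<\|\phi\|\le1$, with the following property. For some $\theta_1^*,\theta_2^*$ of norm at most $B$ and some $b^*\in\mathcal B$,
$$|\mu_j(x)-\theta_j^*\cdot\phi(x)|\le 1/n,\qquad |\mu(x)-\theta^*_{j(b^*,x)}\cdot\phi(x)|\le 2/n$$
for all $x$ and $j\in\{1,2\}$. The implied constants depend only on $\Lambda$.

### D. General Context Spaces

Theorem 1 does not use Assumption 1. As in [1], let $\mathcal X$ be a well-behaved metric space. We use only the following consequences. There are nested partitions $\mathcal C_0=\{\mathcal X\},\mathcal C_1,\dots$ in which every cell has $Z$ children. Cells of depth $h$ have diameter at most $v_1\rho^h$, where $0<\rho<1$, and their centers are $v_2\rho^h/2$-separated.

*Definition 1:* Suppose that each cell $C$ carries a known map $\phi_C:C\to\mathbb R^p$ with $\|\phi_C\|\le1$. We call $\mu$ an *$(m,\beta)$-envelope*, with constants $L,B\ge1$, if for every $h$ and $C\in\mathcal C_h$ there are $\theta_1,\dots,\theta_m$ of norm at most $B$ such that
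$$\Big|\mu(x)-\min_{j\le m}\theta_j\cdot\phi_C(x)\Big|\le\varepsilon_h:=L\rho^{\beta h}\qquad(x\in C).$$

Every Lipschitz $\mu$ is a $(1,1)$-envelope, with $\phi_C\equiv1$.

For a second example, let $\mathcal H(\beta,L)$ be the Hölder class on $[0,1]^D$. Its members are bounded by $L$, and for every $y$ they are within $L\|x-y\|_\infty^\beta$ of some polynomial in $x$ of degree less than $\beta$. A minimum of $m$ members is an $(m,\beta)$-envelope. To see this, use dyadic cubes, with $\rho=1/2$, and let $\phi_C$ list the normalized monomials of the rescaled cube. The approximating polynomials are bounded by $2L$ on $C$, so their coefficients are bounded in terms of $D,\beta,L$.

## III. Algorithm

Our algorithm is the *Lower-Envelope Association Policy* (LEAP). It selects a maximum-weight matching for an upper confidence index $U_t$. We give one index for general envelopes and a faster one for the channel model.

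> **Algorithm 1: LEAP**
>
> **Require:** $K$, $T$, $\delta\in(0,1)$, and either the data of Definition 1 or $\Lambda$.
>
> **For** $t=1,\dots,T$:
> 1. Observe $\mathcal A_t$ and its contexts.
> 2. Compute $U_t(x_{t,a})$ for every $a\in\mathcal A_t$, by (1) or by (2).
> 3. Find a super association $S_t$ maximizing $\sum_{a\in S}U_t(x_{t,a})$ by Munkres' algorithm [16].
> 4. Select $S_t$ and record its acknowledgments.

**The tree index.** Let $H$ be the least depth with $\varepsilon_H\le1/n$, and put $e_h=\varepsilon_h+1/n$. Fix a $1/n$-net $\Theta$ inside the ball of radius $B$ in $\mathbb R^p$, with $|\Theta|\le(3Bn)^p$. For a cell $C$ of depth $h\le H$, let $\mathcal F_C$ consist of the functions $\min_{j\le m}\theta_j\cdot\phi_C$ with all $\theta_j\in\Theta$. Put $\ell_1=\log(\sum_C|\mathcal F_C|/\delta)$, where the sum is over these cells.

A function $\psi\in\mathcal F_C$ is *plausible* in round $t$ if, for every $\psi'\in\mathcal F_C$,
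$$Z_t(\psi,\psi'):=\sum_{\substack{s\in\mathcal D_t:\ x_s\in C\\ |\psi(x_s)-\psi'(x_s)|>4e_h}}\big[(\psi(x_s)-g_s)^2-(\psi'(x_s)-g_s)^2\big]\le2\ell_1 .$$
Let $U_{t,h}(x)$ be the largest value at $x$ of a plausible function of the depth-$h$ cell containing $x$, or $1$ if there is none. The index is
$$U_t(x)=\min\Big\{1,\ \min_{h\le H}\big(U_{t,h}(x)+e_h\big)\Big\}.\tag{1}$$

**The split index.** Take $\phi,p,B$ from Lemma 1. Put
$$\ell_2=p\log(1+nB^2)+\log(4|\mathcal B|/\delta),\qquad \Gamma=132\,\ell_2 .$$
For $\psi=(\theta_1,\theta_2,b)\in\mathbb R^p\times\mathbb R^p\times\mathcal B$, write $\psi(x)=\theta_{j(b,x)}\cdot\phi(x)$ and
$$\mathcal L_t(\psi)=\sum_{s\in\mathcal D_t}(\psi(x_s)-g_s)^2+B^{-2}(\|\theta_1\|^2+\|\theta_2\|^2).$$
For fixed $b$, this loss is minimized by two ridge estimates $\hat\theta_{b,1},\hat\theta_{b,2}$, with design matrices
$$V_{b,j}=B^{-2}I+\sum_{s\in\mathcal D_t:\ j(b,x_s)=j}\phi(x_s)\phi(x_s)^\top .$$
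Call $b$ *plausible* if $\mathcal L_t(\hat\theta_{b,1},\hat\theta_{b,2},b)\le\min_\psi\mathcal L_t(\psi)+\Gamma$. The index is
$$U_t(x)=\min\Big\{1,\ \frac1n+\max_{b\text{ plausible}}\ \min_{j\in\{1,2\}}\Big(\hat\theta_{b,j}\cdot\phi(x)+\sqrt\Gamma\,\|\phi(x)\|_{V_{b,j}^{-1}}\Big)\Big\}.\tag{2}$$
The inner minimum uses both regressions, whichever side of $b$ contains $x$. This is valid because each true branch lies above $\mu$ everywhere.

## IV. Theoretical Performance Analysis

### A. Main Results

All proofs are in the Appendix. Put $\kappa=4\cdot3^p+10$. For $h\ge1$, let $N_h$ be the number of depth-$h$ cells that, in some round, contain a context of a super association with gap at most $4\kappa K\varepsilon_{h-1}$.

*Theorem 1:* Let $\mu$ be an $(m,\beta)$-envelope, and run LEAP with the tree index. With probability at least $1-\delta$, for all $Q\ge1$ and $D_1>0$ such that $N_h\le Q\rho^{-hD_1}$ for $1\le h\le H$,
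$$R(T)\le C_0\,Q\log^{C_0}\!\Big(\frac{3KT}\delta\Big)\Big[(KT)^{\frac{D_1+\beta}{D_1+2\beta}}+KT^{(1-\beta/D_1)_+}\Big].$$
The constant $C_0$ depends only on $m,p,\beta,L,B,Z,\rho,D_1$.

On $[0,1]^D$ one can always take $D_1=D$ and $Q=1$. If $\mu$ is Lipschitz and $\beta\ge1$, one can take any $D_1>\bar D$ (Appendix A). Thus $m=\beta=1$ recovers [1, Theorem 1] up to logarithms, and every $\beta>1$ gives a smaller exponent for the same $D_1$.

*Theorem 2:* Under Assumption 1, run LEAP with the split index, and put $\lambda=\log(3KT/\delta)$. With probability at least $1-\delta$,
$$R(T)\le C_\Lambda\big(\lambda^{9/2}\sqrt{KT}+\lambda^6K\big),$$
where $C_\Lambda$ depends only on $\Lambda$. On the same event, if all nonzero gaps are at least $\Delta_{\min}$, then $R(T)\le C_\Lambda K(\lambda^9/\Delta_{\min}+\lambda^6)$.

*Corollary 1:* Let the context range over a box whose coordinates include $f$ and $d$. Suppose that the six parameters in Assumption 1 are unknown $C^\infty$ functions of the context, with known bounds on their derivatives. For every $\epsilon>0$, LEAP with a suitable tree index has regret $\tilde O((KT)^{1/2+\epsilon}+K)$ with probability at least $1-\delta$.

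*Remark 1:* If the parameters and fading laws differ arbitrarily among $J$ frequency bands, use one split index per band, with confidence $\delta/J$. This multiplies the count (9) below by $J$ and gives regret $\tilde O(\sqrt{JKT}+JK)$.

*Theorem 3:* Let $K\ge2$ and $T\ge1$. For every algorithm, each of the following bounds holds on some instance whose arrivals are fixed in advance.

(a) Under Assumption 1 with $f_{\max},d_{\max}\ge3$, even if only the fading law is unknown,
$$\mathbb ER(T)\ge c\big(\sqrt{KT\log(KT)}+K\big).$$

(b) For $\mu\in\mathcal H(\beta,1)$,
$$\mathbb ER(T)\ge c\big((KT)^{\frac{D+\beta}{D+2\beta}}+KT^{(1-\beta/D)_+}\big).$$

(c) For $\mu$ a maximum of two polynomials $[0,1]^D\to[0,1]$ of degree at most two,
$$\mathbb ER(T)\ge c\,(KT)^{\frac{D+2}{D+4}}.$$

The constant $c>0$ is absolute in (a), and depends only on $D,\beta$ in (b) and (c).

Parts (a) and (b) match Theorem 2 and the case $D_1=D$ of Theorem 1, up to logarithms. Part (c) shows that Theorem 1 fails for maxima whenever $\beta>2$.

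### B. Convergence and Complexity

Under Assumption 1, the average loss per channel and round is $\tilde O((KT)^{-1/2}+T^{-1})$. The bound of [1] gives $\tilde O(T^{-1/4+\epsilon})$.

The thresholds in $\mathcal B$ split the data in at most $n+1$ different ways. With prefix sums over the sorted data, all split indices of a round cost $O(n(p^3+|\mathcal A_t|p^2))$ arithmetic operations. The tree index takes polynomial time for fixed $m$ and $p$, but the degree is large.

## V. Conclusion

The minimax regret of the association problem of [1] is $\tilde\Theta(\sqrt{KT}+K)$. More generally, taking a minimum of a fixed number of smooth functions changes the worst-case regret only by logarithmic factors. For the channel model, the exact power of the logarithm lies between $1/2$ and $9/2$ and remains open. Our constants are large, and we make no claim about empirical performance at short horizons.

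## Appendix

### A. Approximate-Optimality Dimension

Let $\mu$ be $L_0$-Lipschitz. In [1], $\mathcal X_y$ is the set of entries of tuples in $\mathcal X^{K_t}$, for any $t$, whose total mean is at least $\mathrm{opt}_t-y$. Put $\bar c=K(6Zv_1/v_2+2)(v_1/v_2)L_0$, where $v_2\le v_1$. Let $P(r)$ be the $r$-packing number of $\mathcal X_{\bar cr}$. Then $\bar D=\limsup_{r\to0}\log P(r)/\log(1/r)$. For $D_1>\bar D$, there is $Q_0$ with $P(r)\le Q_0r^{-D_1}$ for all $r\le v_2$ [1, Lemma 6].

Suppose that $\mathrm{opt}_t<K_t\max\mu$ in even one round. Fill all but one entry of a tuple with a maximizer of $\mu$. This shows that every $\mathcal X_y$ with $y\ge0$ contains a fixed relative neighborhood of the maximizer. Hence $\bar D=2$ on a rectangle.

Now let $\beta\ge1$, and fix an integer $h_0\ge0$ with $4\kappa L\rho^{h_0-1}\le L_0v_1$. Take $h\ge h_0$ and put $h'=h-h_0$. A cell counted by $N_h$ contains a context of a super association with gap at most $KL_0v_1\rho^{h'}$. Replacing that context by the center of its depth-$h'$ cell loses at most another $L_0v_1\rho^{h'}$. That center therefore lies in $\mathcal X_{\bar cr}$ for $r=v_2\rho^{h'}/2$.

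These centers are $r$-separated, so $N_h\le Z^{h_0}P(r)$. Also $N_h\le Z^{h_0}$ for $h<h_0$. Thus Theorem 1 applies to every $D_1>\bar D$, with $Q$ a constant multiple of $\max\{1,Q_0\}$.

### B. Proof of Lemma 1

Put $\sigma=1/(2+\Lambda)$. Let $f,d$ be complex numbers at distance less than $\sigma$ from $[1,\Lambda]$. Their arguments are smaller in modulus than $\arcsin\sigma\le\pi\sigma/2$. Hence $f^{-2}d^{-\eta}$ has positive real part for $0\le\eta\le\Lambda$.

For any fading law, $\Phi_i$ is holomorphic and bounded by $2$ on the right half-plane. Moreover, $|\zeta_ie^{-\delta_id}|\le\Lambda$ for $i\in\{O,L\}$. So $\mu_1$ and $\mu_2$ extend holomorphically to this neighborhood, with modulus at most $2\Lambda(1+2\Lambda)\le5\Lambda^2$.

The neighborhood contains the product of the closed Bernstein ellipses of $[1,\Lambda]$ with parameter $\varrho=1+\sigma/\Lambda$. A function holomorphic and bounded by $M$ on such an ellipse has $\nu$th Chebyshev coefficient of modulus at most $2M\varrho^{-\nu}$ [17, Theorem 8.1]. Applying this in each variable bounds the tensor coefficients of $\mu_j$ by $20\Lambda^2\varrho^{-\nu_1-\nu_2}$.

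These bounds sum to $B_0:=20\Lambda^2(1-1/\varrho)^{-2}$. Those with $\max\{\nu_1,\nu_2\}\ge k$ sum to at most $2B_0\varrho^{-k}$. Take $k=\lceil\log(2B_0n)/\log\varrho\rceil$. Let $\phi$ list the $p=k^2$ Chebyshev products with $\nu_1,\nu_2<k$, each divided by $k$. The first claim follows with $B=kB_0$.

If $\zeta_Oe^{-\delta_Od}-1$ does not change sign on $[1,d_{\max}]$, then $b^*=0$ or $b^*=\Lambda$ selects the correct branch everywhere. Otherwise, let $b_0$ be its zero and let $b^*\in\mathcal B$ be nearest to $b_0$. The wrong branch is selected only between $b_0$ and $b^*$. There $|\mu_1-\mu_2|\le\Lambda^2|d-b_0|\le1/n$. ∎

### C. Technical Lemmas Used in the Proofs

*Lemma 2:* Consider a set of plays. Suppose each play $i$ in it assigns weights $w_{is}\ge0$ to the members $s$ from earlier rounds, with $\sum_sw_{is}\le W$. Then the set can be split into at most $W+K$ groups with two properties. The plays in a group come from distinct rounds, and each play assigns total weight at most $1$ to its predecessors in its group.

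*Proof:* Insert the plays in order into $\lfloor W\rfloor+K$ groups. At most $\lfloor W\rfloor$ groups are excluded by weight, and at most $K-1$ by round. ∎

*Lemma 3:* Let $z_1,\dots,z_N$ lie in the unit ball of $\mathbb R^p$. Suppose that for each $i$ there are $q_{i,1},\dots,q_{i,m}$ of norm at most $M$, where $M\ge2$, with
$$\min_j|q_{i,j}\cdot z_i|\ge3^p+2,\qquad \min_j|q_{i,j}\cdot z_s|\le1\quad(s<i).$$
Then $N\le mp\,(\log_22M)^{2^{mp}}$.

*Proof:* Define the *level* of $z$ relative to a subspace $W$ as $\lfloor\log_2\max\{1,M\operatorname{dist}(z,W)\}\rfloor$. It takes at most $\log_22M$ values.

Insert the points in order into a tree whose root holds no point. Suppose a new point reaches a node whose path from the root holds $r$ points. Its *signature* at that node is the list of its levels relative to the spans of all $2^r$ subsets of those points. It moves to the child labeled by this signature. If there is no such child, it becomes that child.

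There are at most $(\log_22M)^{2^r}$ nodes of depth $r$. It therefore suffices to show that no node has depth greater than $mp$.

Suppose $z_i$ has greater depth. By pigeonhole, there are $q=q_{i,j}$ and $p$ proper ancestors $y_1,\dots,y_p$ of $z_i$, listed from the root, with $|q\cdot y_k|\le1$. Put $W_k=\operatorname{span}(y_1,\dots,y_k)$, and let $u_k$ be the component of $y_k$ orthogonal to $W_{k-1}$. Every descendant $z$ of $y_k$ has the same level as $y_k$ relative to $W_{k-1}$, so
$$\operatorname{dist}(z,W_{k-1})\le2\max\{\|u_k\|,1/M\}.\tag{3}$$

Let $r\in\{0,\dots,p\}$ be maximal such that $\|u_1\|,\dots,\|u_r\|\ge1/M$. For $k\le r$, (3) shows that the coefficient of $u_k$ in the orthogonal expansion of any descendant of $y_k$ has modulus at most $2$. Hence $|q\cdot u_k|\le1+2\sum_{l<k}|q\cdot u_l|$, which gives $|q\cdot u_k|\le3^{k-1}$ for $k\le r$.

The component of $z_i$ orthogonal to $W_r$ vanishes if $r=p$. Otherwise it has norm at most $2/M$, by (3) with $k=r+1$. Thus
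$$|q\cdot z_i|\le2\sum_{k\le r}3^{k-1}+2\le3^p+1,$$
a contradiction. ∎

Lemma 3 is too weak when $p$ grows with $n$. If a threshold decides which branch applies, the dependence on $p$ becomes quadratic.

*Lemma 4:* Let $z_1,\dots,z_N$ lie in the unit ball of $\mathbb R^p$, with real labels $d_1,\dots,d_N$. Suppose that for each $i$ there are $b_i\in\mathbb R$ and $q_{i,1},q_{i,2}$ of norm at most $M$, with $q_{i,1}\cdot z_i\ge1$, $q_{i,2}\cdot z_i\ge1$ and
$$\sum_{s<i:\ d_s\le b_i}(q_{i,1}\cdot z_s)^2+\sum_{s<i:\ d_s>b_i}(q_{i,2}\cdot z_s)^2\le1 .$$
Then $N\le13p^2\log^2(1+NM^2)$.

*Proof:* For an index set $P$, put $V(P)=M^{-2}I+\sum_{s\in P}z_sz_s^\top$ and $\Psi(P)=\log\det(M^2V(P))$.

Sort the first $i-1$ points by label, breaking ties by index. For $0\le c\le i-1$, let $F_c$ be the value of $\Psi$ on the first $c$ sorted points, and $G_c$ its value on the others. The polygonal path through the points $(F_c,G_c)$ runs monotonically from the vertical axis to the horizontal axis. Our potential is the area under this path. It starts at zero and never exceeds $p^2\log^2(1+NM^2)$. We show that inserting $z_i$ raises it by more than $1/13$.

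Let $\alpha_c$ and $\gamma_c$ be the increments of $\Psi$ when $z_i$ is added to the prefix and to the suffix at cut $c$, respectively. Each has the form $\log(1+\|z_i\|^2_{V^{-1}})$. Hence $\alpha_c$ and $G_c+\gamma_c$ are nonincreasing in $c$, while $\gamma_c$ and $F_c+\alpha_c$ are nondecreasing.

Let $u$ be the cut determined by $b_i$. On either side of this cut, the corresponding $q_{i,j}$ satisfies $\|q_{i,j}\|_V^2\le2$. Cauchy–Schwarz gives $\|z_i\|_{V^{-1}}^2\ge1/2$, so $\alpha_u,\gamma_u\ge\tau:=\log(3/2)$.

Let $v$ be the cut at which $z_i$ is inserted. The new path consists of the points $(F_c,G_c+\gamma_c)$ for $c\le v$, followed by $(F_c+\alpha_c,G_c)$ for $c\ge v$. By the trapezoid formula and summation by parts, using $G_{i-1}=0$, the area increases by
$$\sum_{1\le c\le v}\frac{\gamma_{c-1}+\gamma_c}2(F_c-F_{c-1})+\frac{\alpha_v\gamma_v}2+\sum_{c>v}\frac{\alpha_{c-1}+\alpha_c}2(G_{c-1}-G_c).$$
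Every term is nonnegative. If $u\le v$, the increase is at least
$$\tau(F_v-F_u)+\frac{\tau\alpha_v}2\ \ge\ \frac\tau2(F_v+\alpha_v-F_u)\ \ge\ \frac{\tau\alpha_u}2\ \ge\ \frac{\tau^2}2 .$$
If $u>v$, it is likewise at least $\frac\tau2(G_v+\gamma_v-G_u)\ge\tau\gamma_u/2\ge\tau^2/2$. Finally, $\tau^2/2>1/13$. ∎

We also need a standard consequence of optimism; see [18]. Suppose that $U_t\ge\mu$ for all $t$. Define the *excess* of a play $s$ of round $t$ as $o_s=U_t(x_s)-\mu(x_s)\in[0,1]$. Since $S_t$ maximizes the total index,
$$r_t\le\sum_{s\text{ in round }t}o_s,\qquad\text{and hence}\qquad r_t\le2\sum_{s\text{ in round }t}o_s\,\mathbf 1\{o_s\ge r_t/(2K)\}.\tag{4}$$
The second inequality holds because the omitted terms sum to at most $r_t/2$.

### D. Proof of Theorem 1

**Confidence.** For each cell $C$ of depth $h\le H$, fix $\psi^*\in\mathcal F_C$ with $|\psi^*-\mu|\le e_h$ on $C$. For $\psi\in\mathcal F_C$, let $v_s=(\psi-\psi^*)(x_s)$ if $x_s\in C$ and this difference exceeds $4e_h$ in modulus. Otherwise let $v_s=0$.

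The process $\exp\sum_s(v_s\xi_s-v_s^2/8)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_{s\in\mathcal D_t}v_s\xi_s\le\frac18\sum_{s\in\mathcal D_t}v_s^2+\ell_1\qquad\text{for all }t,C,\psi .$$
Assume this event. Since $2|v_s|e_h\le v_s^2/2$,
$$Z_t(\psi,\psi^*)=\sum_{s\in\mathcal D_t}\big[v_s^2+2v_s(\psi^*-\mu)(x_s)-2v_s\xi_s\big]\ge\frac14\sum_{s\in\mathcal D_t}v_s^2-2\ell_1 .$$
Since $Z_t$ is antisymmetric, $\psi^*$ is always plausible, and so $U_t\ge\mu$. Moreover, every plausible $\psi$ satisfies
$$\sum_{s\in\mathcal D_t}v_s^2\le16\ell_1.\tag{5}$$

**Counting large excesses.** Consider the plays $i$ in $C$ with $o_i\ge\kappa e_h$. Each has a function $\psi_i=\min_j\theta_{i,j}\cdot\phi_C$, plausible in its round, with
$$\psi_i(x_i)-\psi^*(x_i)\ge(\kappa-2)e_h=4e_h(3^p+2).$$
Divide these plays into $m$ classes according to a branch of $\psi^*$ that attains the minimum at $x_i$. Fix a class, with branch $\theta^*$. Put $z_s=\phi_C(x_s)$ and $q_{i,j}=(\theta_{i,j}-\theta^*)/(4e_h)$, so that $\|q_{i,j}\|\le2Bn$. For $s$ in the class,
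$$\min_jq_{i,j}\cdot z_s=\frac{(\psi_i-\psi^*)(x_s)}{4e_h}.$$
In particular, $q_{i,j}\cdot z_i\ge3^p+2$ for *every* $j$. This step would fail for maxima.

For $s$ from an earlier round than $i$, let $w_{is}=(\min_jq_{i,j}\cdot z_s)^2$ if this exceeds $1$, and $w_{is}=0$ otherwise. By (5), $\sum_sw_{is}\le\ell_1/e_h^2$. Apply Lemma 2. All weights within a group vanish, because nonzero weights exceed $1$. Each group therefore satisfies the hypotheses of Lemma 3. With $E_1=m^2p(\log_24Bn)^{2^{mp}}$, we obtain
$$\#\{i:\ x_i\in C,\ o_i\ge\kappa e_h\}\le E_1(\ell_1/\varepsilon_h^2+K).\tag{6}$$

**Summation.** Fix $\varepsilon\in[1/n,1]$, and let $h^*\le H$ be the least depth with $\varepsilon_{h^*}\le\varepsilon$. In the second bound of (4), the plays with $o_s<\kappa e_{h^*}$ contribute at most $4\kappa n\varepsilon$ in total.

For any other play counted there, let $h\le h^*$ be least with $o_s\ge\kappa e_h$. Since $\kappa e_0>1$, we have $h\ge1$. Thus $o_s<\kappa e_{h-1}\le2\kappa\varepsilon_{h-1}$, and $r_t\le2Ko_s\le4\kappa K\varepsilon_{h-1}$. So the depth-$h$ cell of this play is counted by $N_h$. By (6),
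$$R(T)\le4\kappa n\varepsilon+4\kappa E_1\sum_{h=1}^{h^*}\varepsilon_{h-1}N_h(\ell_1/\varepsilon_h^2+K).$$

In this sum $\rho^\beta\varepsilon\le\varepsilon_h\le L$ and $N_h\le Q(L/\varepsilon_h)^{D_1/\beta}$. Also, $H$ and $\ell_1$ are $O(\log(3n/\delta))$. Hence
$$R(T)=\tilde O\big(n\varepsilon+Q\varepsilon^{-1-D_1/\beta}+QK\max\{1,\varepsilon^{1-D_1/\beta}\}\big).$$
If $D_1\le\beta$, take $\varepsilon=n^{-\beta/(D_1+2\beta)}$. Otherwise take the larger of this value and $T^{-\beta/D_1}$. ∎

### E. Proof of Theorem 2

**Confidence.** We use [14, Theorem 1] in the following form. Let $z_s$ be predictable and $\xi_s$ conditionally $1/2$-sub-Gaussian, and let $V=B^{-2}I+\sum z_sz_s^\top$. With probability at least $1-\delta'$, at all times,
$$\Big\|\sum z_s\xi_s\Big\|_{V^{-1}}^2\le\tfrac14\log\det(B^2V)+\tfrac12\log(1/\delta').$$
For each $b\in\mathcal B$ and $j,k\in\{1,2\}$, apply this to $z_s=\phi(x_s)\mathbf 1\{j(b,x_s)=j,\ j(b^*,x_s)=k\}$. With probability at least $1-\delta$, all these squared norms are always at most $\ell_2$. Assume this event.

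Let $\psi^*=(\theta_1^*,\theta_2^*,b^*)$. For any $\psi=(\theta_1,\theta_2,b)$, put $v_s=\psi(x_s)-\psi^*(x_s)$ and
$$\mathcal E=\sum_{s\in\mathcal D_t}v_s^2+B^{-2}\sum_{j,k}\|\theta_j-\theta_k^*\|^2 .$$
Cauchy–Schwarz over the four regions gives $|\sum v_s\xi_s|\le2\sqrt{\ell_2\mathcal E}$. Lemma 1 gives $|\sum v_s(\psi^*-\mu)(x_s)|\le2\sqrt{\mathcal E}$. Moreover,
$$B^{-2}\sum_{j,k}\|\theta_j-\theta_k^*\|^2\le4B^{-2}\sum_j\|\theta_j\|^2+8,$$
and the penalty of $\psi^*$ is at most $2$. Expanding the squares and using $\ell_2\ge1$, we get
$$\mathcal L_t(\psi)-\mathcal L_t(\psi^*)\ge\mathcal E/4-4-8\sqrt{\ell_2\mathcal E}\ge\mathcal E/8-\Gamma.\tag{7}$$

For every $b$, the ridge identity reads
$$\mathcal L_t(\theta_1,\theta_2,b)=\mathcal L_t(\hat\theta_{b,1},\hat\theta_{b,2},b)+\sum_j\|\theta_j-\hat\theta_{b,j}\|^2_{V_{b,j}}.\tag{8}$$
By (7), $\mathcal L_t(\psi^*)\le\min\mathcal L_t+\Gamma$. So $b^*$ is plausible, and (8) gives $\|\theta_j^*-\hat\theta_{b^*,j}\|^2_{V_{b^*,j}}\le\Gamma$ for both $j$. By Lemma 1, $U_t\ge\min\{\mu_1,\mu_2\}=\mu$.

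**Counting large excesses.** Fix $y\ge6/n$, and consider a play $i$ of round $t$ with $o_i\ge y$. Let $b_i$ attain the maximum in (2) at $x_i$. Let $\theta_{i,j}$ maximize $\theta\cdot\phi(x_i)$ subject to $\|\theta-\hat\theta_{b_i,j}\|^2_{V_{b_i,j}}\le\Gamma$.

By (8) and plausibility, $\psi_i=(\theta_{i,1},\theta_{i,2},b_i)$ has loss at most $\mathcal L_t(\psi^*)+3\Gamma$. By (7), it has $\mathcal E\le32\Gamma$. For both $j$,
$$\theta_{i,j}\cdot\phi(x_i)\ge\mu(x_i)+y-1/n\ge\psi^*(x_i)+y/2 .$$

Divide these plays into two classes according to $k=j(b^*,x_i)$. Within a class, put $z_s=\phi(x_s)$ and $q_{i,j}=2(\theta_{i,j}-\theta_k^*)/y$. Then $q_{i,j}\cdot z_i\ge1$ for both $j$. The bound on $\mathcal E$ gives $\|q_{i,j}\|\le M:=2Bn\sqrt\Gamma$. It also shows that the weights $w_{is}=(q_{i,j(b_i,x_s)}\cdot z_s)^2$, for members $s$ from earlier rounds, sum to at most $128\Gamma/y^2$.

Apply Lemma 2, and then apply Lemma 4 to each group, with the distances as labels. With $E_2=13p^2\log^2(1+nM^2)$,
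$$\#\{i:\ o_i\ge y\}\le256E_2\Gamma/y^2+2E_2K.\tag{9}$$
For $0<y<6/n$ the right side exceeds $n$, so (9) holds for all $y>0$.

**Summation.** By (4) and (9),
$$R(T)\le\int_0^1\#\{i:o_i\ge y\}\,dy\le\int_0^\infty\min\Big\{n,\frac{256E_2\Gamma}{y^2}\Big\}dy+2E_2K=32\sqrt{nE_2\Gamma}+2E_2K.$$
Lemma 1 gives $\Gamma=O(\lambda^3)$ and $E_2=O(\lambda^6)$, which proves the first bound.

For the second bound we may assume $\Delta_{\min}\le K$, since otherwise the regret is zero. Put $y_0=\Delta_{\min}/(2K)$. By (4), $R(T)\le2\sum_io_i\mathbf 1\{o_i\ge y_0\}$. By (9), this sum equals
$$y_0\,\#\{i:o_i\ge y_0\}+\int_{y_0}^1\#\{i:o_i\ge y\}\,dy\le512E_2\Gamma/y_0+2E_2K .\qquad∎$$

### F. Proof of Corollary 1

For $k\ge1$ and any fading law, $|\Phi_i^{(k)}(w)|\le\sup_{y\ge0}y^ke^{-wy}\le(k/w)^k$. On the context box, $w\ge\Lambda^{-2-\Lambda}$. By the chain rule, $\mu_1$ and $\mu_2$ have known derivative bounds of every order. After the box is rescaled, $\mu$ is therefore a $(2,\beta)$-envelope for every $\beta$. Apply Theorem 1 with $D_1=D$ and $\beta\ge\max\{D,D/\epsilon\}$. ∎

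### G. Proof of Theorem 3

Parts (a) and (b) use Assouad's method [19] in the following network. There are two SBSs, each with at least $\lfloor K/2\rfloor$ channels, and $\lfloor K/2\rfloor$ users per round. A user of type $i\le k$ has context $x_i$ at the first SBS and $x_i'$ at the second. Every assignment of users to SBSs is feasible.

Suppose that there are instances $\mu_\omega$, $\omega\in\{\pm1\}^k$, with
$$\mu_\omega(x_i')=a_i,\qquad\mu_\omega(x_i)=a_i+\omega_i\Delta_i,\qquad c_0\Delta\le\Delta_i\le\Delta,$$
and that all these means lie in $[c_0,1-c_0]$. Draw $\omega$ uniformly. If earlier rounds contained $s$ users of type $i$, flipping $\omega_i$ changes the law of the history by Kullback–Leibler divergence $O(s\Delta^2)$. When $s\Delta^2$ is below a small constant, Pinsker's inequality shows that a current user of type $i$ is misassigned with probability at least $1/4$. This has two consequences.

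1. If $k\le n$ and $\Delta\le c\sqrt{k/n}$ for a small $c$, using the types equally often forces regret $\Omega(n\Delta)$.
2. A round in which all users have a previously unseen type costs $\Omega(K\Delta)$.

**(a)** Take $\zeta_L=\zeta_O=1$, $\delta_L=0$ and $\eta_L=2$. Let $Y_L$ be integer valued, with probability generating function $G$. Then
$$\mu(f,d)=e^{-\delta_Od}\big(1-G(e^{-w})\big),\qquad w=(fd)^{-2}.$$
Start from $G_0(z)=\sum_{j\ge1}2^{-j}z^j$, with throughput $\mu^0$, and put $\Phi_0(w)=1-G_0(e^{-w})$. Set $\delta_O=\log(\Phi_0(1/4)/\Phi_0(1/9))$. This lies in $(0,1)$, because $\Phi_0$ is increasing and concave and vanishes at zero. With this choice, $\mu^0(3,1)=\mu^0(1,2)$.

Both $\mu^0(3,\cdot)$ and $\mu^0(1,\cdot)$ are smooth with negative derivative. Hence there is an absolute $\sigma\in(0,1]$ such that each $d_i=1+\sigma i/k$, $i\le k$, has a partner $d_i'\in[2,5/2]$ with $\mu^0(3,d_i)=\mu^0(1,d_i')$. These partners satisfy $|d_i'-d_l'|\ge c|i-l|/k$. Put $x_i=(3,d_i)$ and $x_i'=(1,d_i')$. These distances are realizable in the plane when the SBSs are at distance $2$.

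Consider the $2k+2$ interpolation nodes given by $0$, $1$ and the values of $e^{-w}$ at these contexts. The nodes of the $x_i$ are at least a constant away from all the other nodes. The nodes of $x_i$ and $x_l$ are at least $c|i-l|/k$ apart.

Let $P_i$ be the Lagrange basis polynomial of the node of $x_i$. Its denominator has modulus at least $c^{k+2}(c/k)^{k-1}(i-1)!(k-i)!\ge c_1^k$. The coefficients of its numerator have modulus at most $2^{2k+1}$. So all coefficients of $P_i$ have modulus at most $C_1^k$, for an absolute $C_1$.

Since $P_i(0)=P_i(1)=0$, the function $G_\omega=G_0-\Delta\sum_i\omega_iP_i$ is a probability generating function whenever $\Delta kC_1^k\le2^{-2k-1}$. For small $\Delta$ it yields instances of the required form, with $\Delta_i=\Delta e^{-\delta_Od_i}$.

For small absolute $c_2,c_3$, the choice $k=\lceil c_2\log n\rceil$ and $\Delta=c_3\sqrt{k/n}$ is admissible. Consequence 1 then gives $\Omega(\sqrt{n\log n})$. The choice $k=1$, with a small constant $\Delta$, gives $\Omega(K)$ by consequence 2. The larger of the two bounds is at least half their sum.

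**(b)** Divide the cube into $\lceil k^{1/D}\rceil^D$ equal subcubes. In $k$ of them, place rescaled copies $\varphi_i$ of a fixed smooth bump that is supported in the interior and attains its maximum $1$ at the center $x_i$. Let every $x_i'$ be the origin. For $\Delta=ck^{-\beta/D}$ with $c$ small, the functions $\mu_\omega=1/2+\Delta\sum_i\omega_i\varphi_i$ lie in $\mathcal H(\beta,1)$.

Consequence 1 with $k=\lceil n^{D/(D+2\beta)}\rceil$ gives the first term. Consequence 2, with $k=T$ and with $k=1$, gives the second.

**(c)** Put $J=\lceil n^{1/(D+4)}\rceil\ge2$ and $\Delta=1/(8DJ^2)$. In every round, present $K$ users at each point of the grid $\{1/J,\dots,1\}^D$, each with that context on all channels. For a grid point $z$, let
$$\mu_z(x)=\max\Big\{\frac12,\ \frac12+\Delta-\frac{\|x-z\|_2^2}{4D}\Big\}.$$
This equals $1/2+\Delta$ at $z$ and $1/2$ at every other grid point.

Under the constant mean $1/2$, some $z$ receives at most $n/J^D\le n/2$ plays in expectation. The divergence from this instance to $\mu_z$ is at most $4\Delta^2n/J^D\le1/16$. By Pinsker's inequality, $z$ receives at most $3n/4$ plays in expectation under $\mu_z$. The regret is therefore at least $n\Delta/4\ge c\,n^{(D+2)/(D+4)}$. ∎
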